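# Uniform Convergence Rates of the Log–Likelihood of Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the largest deviation between the normalized log–likelihood of a Hidden Markov Model and its limit, when every stochastic matrix is allowed as transition matrix. The model has $N\ge2$ states and Gaussian observations with identity covariance, whose means range over a compact neighbourhood of the mean of the data. The data come from a stationary model of the same kind, with a primitive transition matrix and any number of states. Almost surely, for all large $n$, the deviation lies between two constant multiples of $\sqrt{N\log\log n/n}$, with constants independent of $N$. We also find, for fixed $N$, the exact order of its mean when the transition probabilities are bounded below, and we give an application to the likelihood ratio.

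## 1 Introduction

Likelihood theory for Hidden Markov Models (HMM's) rests on the convergence of the normalized log–likelihood $\ell_n(\theta)$ to a limit $\ell(\theta)$. Leroux [2] proved this convergence at each $\theta$. Mevel and Finesso [1] used the geometric ergodicity of the prediction filter [3] to obtain the almost sure rate $\sqrt{\log\log n/n}$ at a fixed $\theta$, and deduced rates for the maximum likelihood estimator and the likelihood ratio. They maximize over a set that stays at distance $\varepsilon$ from the boundary, and they propose relaxing positivity and studying misspecified models further.

Later work keeps restrictions of this kind. Douc, Moulines and Rydén [4] assume transition densities bounded below. Douc and Moulines [5] treat finite models that are uniformly primitive. The finite sample bounds of Lehéricy [6] let the smallest transition probability decrease like $1/\log n$. The laws of the iterated logarithm in [7, 8] are pointwise. We know of no earlier rate that holds uniformly up to the reducible and periodic matrices, where the filter need not forget its initial condition.

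We determine how far the restriction can be removed in the conditionally Gaussian model of [1, Example 2.1]. Let $D_n(\varepsilon)$ be the supremum of $|\ell_n-\ell|$ over the $N$–state models whose transition probabilities are at least $\varepsilon\geq0$. Under Assumptions A and K below, and for $N\ge2$, Theorem 6.2 states that almost surely

$$c\sqrt N\le\liminf_{n\to\infty}\sqrt{\frac n{\log\log n}}\,D_n(0)\le\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,D_n(0)\le C\sqrt N .$$

Thus the rate of [1] for the log–likelihood holds uniformly, with no condition on the fitted transition matrix. It cannot be improved along any subsequence, whereas for fixed $\varepsilon>0$ the lower limit is zero. Theorem 6.3 describes the transition. For fixed $N$, small $\varepsilon$ and $n\ge\log(1/\varepsilon)$, the mean of $\sqrt n\,D_n(\varepsilon)$ has exact order $\sqrt{\log\log\log(1/\varepsilon)}$.

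For the lower bound we view a two–state model with switching probability about $e^{-\Gamma}$ as a random field Ising chain, whose domains have length of order $\Gamma^2$ [9]. Widely separated values of $\Gamma$ give nearly independent fluctuations. This idea was suggested by the limit theorem of Łochowski and Miłoś for truncated variation [10], and taking a maximum over scales goes back to Darling and Erdős [11]. For the upper bound we show that a model has at most $2N$ relevant time scales. The induction is in the spirit of the hierarchy of cycles of Freidlin and Wentzell [12].

## 2 Statistical model

The observations take values in $\mathbf R^d$ and satisfy the following condition.

**Assumption A :** $Y_k=U_k+V_k$, where $U_k$ is a function of the state $X_k$ of a stationary finite Markov chain with primitive transition matrix, and $\{V_k\}$ is an independent standard Gaussian white noise.

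The fitted model has state space $S=\{1,\dots,N\}$, which need not be that of $X$. Its parameter is $\theta=(Q,h)$, where $Q$ is any stochastic matrix and $h=(h^i)\in\mathcal K^N$ is the vector of means.

**Assumption K :** $\mathcal K\subset\mathbf R^d$ is compact and contains $\mathbf EY_1$ in its interior.

Both assumptions hold throughout. After a translation, $\mathbf EY_1=0$. Let $\phi$ be the standard Gaussian density, and fix an initial distribution $\pi_0$ with positive entries. Set

$$\ell_n(\theta)=\frac1n\log\sum_{i_0,\dots,i_n}\pi_0^{i_0}\prod_{k=1}^nQ^{i_{k-1}i_k}\,\phi(Y_k-h^{i_k}),\qquad \ell(\theta)=\lim_{n\to\infty}\ell_n(\theta).$$

For $0\le\varepsilon\le1/N$ define

$$\Theta_\varepsilon=\{\theta:\min_{i,j}Q^{ij}\ge\varepsilon\},\qquad D_n(\varepsilon)=\sup_{\Theta_\varepsilon}|\ell_n-\ell|,\qquad T=3+\min\{n,\log(1/\varepsilon)\}.$$

The positive constants $c,C$ depend only on the process in Assumption A and on $\mathcal K$. The constants $C_N$ and $B$ may also depend on $N$ and $\pi_0$. All may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm and $L=\max_{x\in\mathcal K}|x|$. Intervals are intervals of integers.

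The proofs delete transitions from a model, so we need unnormalized weights.

**Definition 2.1** *A* system *is a pair $\eta=(w,h)$ with $w^{ij}\in[-\infty,\infty)$ and $h\in\mathcal K^N$. Its* graph *consists of the edges $e=(i,j)$ with $w^e>-\infty$. For $I=(s,t]$ let*

$$A_I=\prod_{k=s+1}^t\big(\exp(w^{ij}+h^j\cdot Y_k)\big)_{i,j\in S},\qquad F_I^{ij}=\log A_I^{ij},\qquad G_I=\log\max_i\sum_jA_I^{ij}.$$

*The process $G$ is subadditive over adjacent intervals. The* exponent *of $\eta$ is*

$$\lambda=\lim_m\mathbf EG_{(0,m]}/m=\inf_m\mathbf EG_{(0,m]}/m .$$

A parameter $\theta$ gives the weights $w^{ij}=\log Q^{ij}-|h^j|^2/2$. Their exponent satisfies $|\lambda|\le\beta:=L\,\mathbf E|Y_1|+L^2/2$, and $\ell(\theta)=\mathbf E\log\phi(Y_1)+\lambda$ by the subadditive ergodic theorem. The centred system $\bar\theta=(w-\lambda,h)$ has exponent zero and belongs to

$$\mathcal W=\{(w,h):\ \max_{i,j}w^{ij}\le\beta,\ \lambda\le0\}.$$

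This class is stable under deletion of edges. With $R_n=\sum_{k\le n}(\log\phi(Y_k)-\mathbf E\log\phi(Y_k))$, we have

$$\big|n(\ell_n(\theta)-\ell(\theta))-R_n-G_{(0,n]}(\bar\theta)\big|\le C_N. \tag{1}$$

Put $W_I(\varepsilon)=\sup_{\Theta_\varepsilon}|G_I(\bar\theta)|$ and $W_n=W_{(0,n]}$. Since $G(\bar\theta)=0$ when all the means vanish, (1) gives

$$\tfrac12W_n(\varepsilon)-C_N\le nD_n(\varepsilon)\le W_n(\varepsilon)+|R_n|+C_N. \tag{2}$$

By the Poisson equation for $X$, $R_n$ is the sum of a bounded term and a martingale with stationary ergodic square integrable increments. Hence $\mathbf E|R_n|\le C\sqrt n$, and the martingale law of the iterated logarithm [13] gives $\limsup|R_n|/\sqrt{n\log\log n}\le C$ almost surely.

## 3 Pointwise convergence of the likelihood

We first recall two standard inequalities.

**Lemma 3.1** *(i) If a function $f$ of $(U_k,V_k)_{1\le k\le m}$ is 1–Lipschitz in each of its $2m$ arguments, then $\mathbf P[|f-\mathbf Ef|>x\sqrt m]\le2e^{-cx^2}$.*

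*(ii) If $f_1,\dots,f_k$ are functions of the observations in successive disjoint intervals, and $p\ge2$, then $\|\sum_b(f_b-\mathbf Ef_b)\|_p\le Cp\sqrt k\,\max_b\|f_b\|_p$.*

**Proof:** (i) Given $X$, use Gaussian concentration. The Doob martingale of $\mathbf E[f\mid X]$ has increments bounded by $C$, because two copies of $X$ can be coupled in a time of bounded mean. Apply Azuma's inequality to it.

(ii) Let $\mathbf E_b$ denote conditioning on $(X,V)$ up to the end of the $b$–th interval, with $\mathbf E_b=\mathbf E$ for $b\le0$. Then $\|\mathbf E_{b-l}f_b-\mathbf Ef_b\|_p\le Ce^{-cl}\|f_b\|_p$. Apply Burkholder's inequality to $\sum_b(\mathbf E_{b-l}-\mathbf E_{b-l-1})f_b$ and sum over $l\ge0$. ∎

Whenever they are finite, $F_I^{ij}$ and $G_I$ are $L$–Lipschitz in each observation, so (i) applies to them. The next lemma replaces the forgetting property of the filter. The use of concentration to control subadditive means is familiar from first passage percolation [14].

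**Lemma 3.2** *For $\eta\in\mathcal W$ and $m,p\ge1$, we have $\mathbf EG_{(0,m]}\le C_N\sqrt m$ and $\|M_m\|_p\le C_N\sqrt p$, where*

$$M_m=\max_{\emptyset\ne I\subset(0,m]}\frac{G_I^+}{m^{1/6}|I|^{1/3}}.$$

**Proof:** Let $g(m)=(\mathbf EG_{(0,m]})^+$, and give the pair $(i,j)$ the value $\mathbf EF^{ij}_{(0,m]}\le g(m)$. Every cycle in $S$ has nonpositive total value, since otherwise repeating it over successive blocks would give $\lambda>0$. By removing cycles, we see that every walk has total value at most $Ng(m)$.

Expand a product of $k$ blocks of length $m$ over walks, and apply Lemma 3.1(i) to the finite entries of each block. This gives

$$g(km)\le Ng(m)+C_Nk\sqrt m .$$

For $k=4N^2$ it follows that $g(km)/\sqrt{km}\le\frac12g(m)/\sqrt m+C_N$. So $g(m)\le C_N\sqrt m$ for the powers of $k$. Subadditivity and expansion in base $k$ extend this to all $m$.

Every interval is a disjoint union of dyadic intervals, at most two of each length. The maximum of $G^+$ over the dyadic subintervals of $(0,m]$ of length $2^l$ has $L^p$ norm at most $C_N2^{l/2}\sqrt{p+\log(m/2^l)}$. Therefore

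$$\|M_m\|_p\le C_N\sum_{2^l\le m}(2^l/m)^{1/6}\sqrt{p+\log(m/2^l)}\le C_N\sqrt p.\qquad∎$$

In particular $0\le\mathbf EG_{(0,n]}(\bar\theta)\le C_N\sqrt n$. So $\ell$ is the uniform limit of $\mathbf E\ell_n$ and is continuous on $\Theta_0$. Moreover

$$\mathbf P\big[|G_{(0,n]}(\bar\theta)|>x\sqrt n\big]\le C_Ne^{-cx^2},\qquad\theta\in\Theta_0. \tag{3}$$

## 4 Covering the parameter space

A plain grid in the parameter has polynomially many points in $n$, and leads only to the rate $\sqrt{\log n/n}$. We show that about $(\log n)^{4N}$ points suffice. Primes indicate quantities attached to a second system $\eta'$.

**Definition 4.1** *For $\eta,\eta'\in\mathcal W$ let*

$$\delta_{m,p}=m^{-1/2}\max_{I\subset(0,m]}\max_{i,j}\big|F_I^{ij}\vee(-p\sqrt m)-F_I'^{\,ij}\vee(-p\sqrt m)\big|.$$

*The systems are $(m,p)$–*close *if $\mathbf P[\delta_{m,p}>1/p]\le e^{-p}$. They are $(m,q)$–*matched *if they have the same graph and, for all $i$ and $e$,*

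$$|h^i-h'^i|\le1/q,\qquad|w^e\vee(-q\sqrt m)-w'^e\vee(-q\sqrt m)|\le\sqrt m/q .$$

The random pseudometric $\delta_{m,p}$ is nondecreasing in $p$. For $q\ge2$ and every $m$, the set $\mathcal W$ splits into at most $q^B$ classes of mutually $(m,q)$–matched systems.

In this section $p$ is an integer exceeding a large constant $C_N$. We call an event *likely* if its complement has probability at most $C_Ne^{-2p}$. For instance, $\{|\xi|\le e\|\xi\|_{2p}\}$ is likely for any random variable $\xi$. To prove closeness it suffices to show $\delta_{m,p}\le1/p$ on the intersection of at most $C_N$ likely events. We write $Y^*=\max_{k\le m}|Y_k|$, so that $\|Y^*\|_{2p}\le C\sqrt{p+\log m}$.

### 4.1 Three comparison lemmas

The first lemma deals with short horizons.

**Lemma 4.2** *If $\eta,\eta'$ are $(m,(pm)^3)$–matched, then $\delta_{m,p}\le1/p$ on the likely event $\{Y^*\le pm\}$.*

**Proof:** Let $q=(pm)^3$, and write $A_I^{ij}$ as a sum over paths. If all edges of a path have $w^e>-q\sqrt m/2$, its log–weights in the two systems differ by at most $m(\sqrt m+pm)/q\le1/(2p)$. The other paths have total weight at most

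$$N^m\exp\big(-q\sqrt m/2+m(\beta+Lpm)\big)\le e^{-p\sqrt m}/(2p).$$

Hence $A_I^{ij}\vee e^{-p\sqrt m}\le e^{1/p}\,(A_I'^{\,ij}\vee e^{-p\sqrt m})$. Now exchange the systems. ∎

The second lemma restores edges that a path can use only a few times.

**Lemma 4.3** *Let $m\ge p^{100}$ and $q=p^{75}$, and let $\eta,\eta'$ be $(m,q)$–matched. Let $\mathcal R$ be a set of edges such that either no edge of $\mathcal R$ lies on a cycle, or $w^e,w'^e\le-\sqrt m/p^{21}$ for all $e\in\mathcal R$. If the systems obtained by deleting $\mathcal R$ are $(m,q)$–close, then $\eta,\eta'$ are $(m,p)$–close.*

**Proof:** It is likely that the reduced systems satisfy $\delta_{m,q}\le1/q$, that $M_m,M_m'\le p$, and that

$$\beta+(1+L)Y^*+\log(2N^2m)\le m^{1/4}\le\sqrt m/p^{25}.$$

Group the paths contributing to $A_I^{ij}$ by their *pattern*, the list of the edges of $\mathcal R$ that they use together with the times of use. There are at most $(N^2m)^k$ patterns with $k$ uses. The log–weight $x$ of such a pattern is a sum of $k+1$ entries $F$ of the reduced system and $k$ terms of the form $w^e+h^l\cdot Y_t$. Each term is at most $p\sqrt m$.

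Discard the patterns with $x+k\log(2N^2m)\le-2p\sqrt m$. Their total weight is at most $2e^{-2p\sqrt m}$.

A remaining pattern has $k<p^{70}$. In the first case of the lemma this is clear, since $k<N$. In the second case it follows from

$$x+k\log(2N^2m)\le\sqrt m\,\big(p(k+1)^{2/3}-k/(2p^{21})\big),$$

which holds by the definition of $M_m$ and the concavity of $t^{1/3}$.

It follows that no term of a remaining pattern is below $-q\sqrt m/4$. Each term is therefore within $2\sqrt m/q$ of its counterpart for $\eta'$, and $|x-x'|\le\sqrt m/(2p)$. We obtain

$$A_I^{ij}\le e^{\sqrt m/(2p)}A_I'^{\,ij}+2e^{-2p\sqrt m}.$$

Together with the symmetric inequality, this gives $\delta_{m,p}\le1/p$. ∎

The third lemma passes from one horizon to a much longer one. From now on we disregard isolated vertices. For an integer $\Gamma\ge1$, call a system $\Gamma$–*connected* if its graph is nonempty and strongly connected, and the edges with $w^e\ge-\Gamma$ form a strongly connected graph with the same vertices and the same period.

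**Lemma 4.4** *Let $m\ge p^{40}\Gamma^2$, $m_0=p^8\Gamma^2$ and $q=p^4$. Suppose that $\eta,\eta'$ are $\Gamma$–connected, $(m,q)$–matched and $(m_0,q)$–close, and that*

$$|\lambda-\lambda'|\le\big(\min(|\lambda|,|\lambda'|)+m^{-1/2}\big)/q. \tag{4}$$

*Then they are $(m,p)$–close.*

**Proof:** *Step 1: approximate additivity.* Note that $-C\Gamma\le\lambda\le0$. Let $\kappa$ be the period and $\chi(i)\in\mathbf Z/\kappa$ the cyclic class of $i$. For a phase $u\in\mathbf Z/\kappa$ and $I=(s,t]$ put

$$H_I=\log\sum_{\chi(i)=s+u,\ \chi(j)=t+u}A_I^{ij}\ -\ \lambda|I|,\qquad\Psi_I=H_I-H_I'.$$

For nonempty $I$, each nonzero entry of $A_I$ belongs to one phase. There are at most $N$ phases, so we may fix $u$.

There is an $r\le C_N$ such that any two vertices in compatible classes are joined by a path of exactly $r$ edges with $w^e\ge-\Gamma$. For adjacent intervals $I_1,I_2$, this gives

$$0\le H_{I_1}+H_{I_2}-H_{I_1\cup I_2}\le C_N\Big(\Gamma+\sum|Y_k|\Big), \tag{5}$$

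where the sum runs over the first $r$ indices of $I_2$. To see the upper bound, use those $r$ steps to join the largest entry of the phase on $I_1$ to the largest one on the rest of $I_2$. If $|I_2|<r$, continue along any edges with $w^e\ge-\Gamma$.

Let $\Xi=C_N(\Gamma+Y^*)$, with a constant so large that $\Xi$ bounds the right side of (5) inside $(0,m]$. The same joining argument, at both ends of $I\subset(0,m]$, gives for every entry of the phase

$$|F_I^{ij}-\lambda|I|-H_I|\le\Xi\qquad\text{if }|I|\ge2r. \tag{6}$$

By (5), moving an endpoint of $I$ by at most $N$ changes $\mathbf EH_I$ by at most $C_N\Gamma$. A unit translation permutes the phases cyclically, so their means differ by at most $C_N\Gamma$. Also, $G_I-\lambda|I|$ is within $C_N$ of the maximum of $H_I$ over the phases. By Lemma 3.1(i), it follows that $\mathbf EH_I=o(|I|)$.

If $\kappa$ divides $|I|$, apply (5) to $k$ consecutive translates of $I$ and let $k\to\infty$. This gives $|\mathbf EH_I|\le C_N\Gamma$, and moving an endpoint extends the bound to all $I$. Thus, for $s\ge1$,

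$$|\mathbf EH_I|\le C_N\Gamma,\qquad\|H_I\|_s\le C_N(\sqrt{s|I|}+\Gamma). \tag{7}$$

*Step 2: a maximal inequality.* For every interval $I_0\subset(0,m]$,

$$\Big\|\max_{I\subset I_0}|\Psi_I|\Big\|_{2p}\le C\Big(\max_{I\subset I_0}\|\Psi_I\|_{2p}+\|\Xi\|_{2p}\Big), \tag{8}$$

and the same holds for $H$ and $H'$. Indeed, if $I_0=(s,v]$, then $|\Psi_{(s,t]}|\le|\Psi_{I_0}|+2\Xi+|\Psi_{(t,v]}|$ by (5). Condition on $(X,V)$ up to time $t$. The last term contributes at most $C\,\mathbf E|\Psi_{(t,v]}|$, since the stationary law of $X$ is positive. Doob's inequality controls the other terms. Finally, every $I$ is a difference of two initial segments of $I_0$.

*Step 3: reduction to $\Psi$.* By (7) and (8), it is likely that $\Xi\le\sqrt m/p^9$ and that $|H_I|\le p\sqrt m$ for all $I\subset(0,m]$. By symmetry it suffices to show that

$$F_I^{ij}>-p\sqrt m\quad\text{implies}\quad F_I'^{\,ij}\ge F_I^{ij}-\sqrt m/p .$$

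If $|I|<2r$, the heaviest path from $i$ to $j$ has all $w^e>-2p\sqrt m$. Matching then gives $F_I'^{\,ij}\ge F_I^{ij}-2r\sqrt m/q-\Xi$, which is enough.

If $|I|\ge2r$, then (6) gives $|\lambda||I|\le3p\sqrt m$, and (4) gives $|\lambda-\lambda'||I|\le4\sqrt m/p^3$. By (6) again, it remains to show that

$$\Big\|\max\big\{|\Psi_I|:\ I\subset(0,m],\ |\lambda||I|\le3p\sqrt m\big\}\Big\|_{2p}\le C_N\sqrt m/p^2. \tag{9}$$

*Step 4: proof of (9).* Suppose first that $|\lambda|>m_0^{-1/2}$. The intervals in (9) then have length at most $3m/p^{15}$. Each lies in one of $O(p^{15})$ fixed windows of length $O(m/p^{15})$. Applying (7) and (8) in each window gives the bound $C_N\sqrt m/p^7$.

Suppose now that $|\lambda|\le m_0^{-1/2}$, so that $|\lambda'|\le3m_0^{-1/2}$. Let $|I|=m_0$. Outside an event of probability $3e^{-q}$, the closeness inequality at horizon $m_0$ holds on $I$, by stationarity, and $|H_I|,|H_I'|\le q\sqrt{m_0}/2$, by (7). The largest entries of the phase are then above the truncation level, so

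$$|\Psi_I|\le\sqrt{m_0}/q+2\log N+|\lambda-\lambda'|m_0\le C_N\Gamma .$$

On the exceptional event use (7) and the Cauchy–Schwarz inequality. Altogether $\|\Psi_I\|_{2p}\le C_N\Gamma$ when $|I|=m_0$.

Split any $I\subset(0,m]$ into $k\le m/m_0$ such blocks and a shorter remainder. Merge neighbouring blocks in pairs until only one is left. Round $l$ produces at most $2k/2^l$ additivity defects. They depend on disjoint intervals, and by (5) they have $L^{2p}$ norm at most $C_N\Gamma\sqrt p$. Apply Lemma 3.1(ii) to the blocks and to each round, and use (7) for the overall mean and for the remainder. We obtain

$$\|\Psi_I\|_{2p}\le C_N\big(p^{3/2}\Gamma\sqrt{m/m_0}+\sqrt{pm_0}\big)\le C_N\sqrt m/p^{5/2}.$$

Now (8) gives (9). ∎

### 4.2 The number of classes

**Proposition 4.5** *For every $m\geq1$, the set $\mathcal W$ splits into at most $p^B(\log3m)^{4N}$ classes of mutually $(m,p)$–close systems. The set $\{\bar\theta:\theta\in\Theta_\varepsilon\}$ splits into at most $p^B(\log T)^{4N}$ classes of mutually $(n,p)$–close systems.*

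**Proof:** For a graph $\mathcal E$, define

$$\nu(\mathcal E)=\sum\big(2\times\text{number of vertices}-\text{period}\big),$$

where the sum runs over the strongly connected components that contain an edge. Each summand is positive, and $\nu\le2N$.

If $\mathcal E$ is strongly connected, the period of each component of a subgraph is a multiple of the period of $\mathcal E$. So a subgraph has strictly smaller $\nu$, unless it is strongly connected with the same vertices and period.

We prove by induction on $\nu$, for all $m$ and $p$ at once, that the systems with graph $\mathcal E$ need at most $p^B(\log3m)^{2\nu}$ classes. The exponent $B$ increases only a bounded number of times. The empty graph needs one class. When $m<p^{100}$, Lemma 4.2 shows that $p^B$ classes always suffice, so we may assume $m\ge p^{100}$.

First let $\mathcal E$ be strongly connected. For each system, let $\Gamma\geq1$ be the least power of 2 for which it is $\Gamma$–connected.

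(a) The systems with $\Gamma>\sqrt m/p^{20}$ need at most $p^B(\log3m)^{2\nu-2}$ classes. Indeed, group them according to the set $\mathcal R=\{e:w^e\le-\sqrt m/p^{21}\}$. The other edges have $w^e>-\Gamma/2$, so $\nu(\mathcal E\setminus\mathcal R)<\nu$ by the minimality of $\Gamma$. Apply the induction hypothesis and Lemma 4.3. By Lemma 4.2, this bound also holds when $m<p^{100}$.

(b) There remain $O(\log m)$ values of $\Gamma$. Fix one of them. The corresponding systems fall under (a) at horizon $m_0=p^8\Gamma^2$ and precision $p^4$. Since $|\lambda|\le C\sqrt m$, discretizing $\log(|\lambda|+m^{-1/2})$ ensures (4) at the cost of a factor $O(p^4\log m)$. By Lemma 4.4, the total is at most $p^B(\log3m)^{2\nu}$.

For a general $\mathcal E$, delete the edges that lie on no cycle. What is left is a disjoint union of strongly connected graphs, each of which has been treated. Partition each at precision $2p^{75}$, take the product partition, and apply Lemma 4.3. The exponents of $\log3m$ add up to $2\nu(\mathcal E)$. Summing over the graphs proves the first assertion.

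The second assertion follows at once if $\log(1/\varepsilon)\ge n$. Otherwise all the $\bar\theta$ are $\Gamma$–connected for one $\Gamma\le CT$, and they have exponent zero. If $n<p^{40}\Gamma^2$, use the first assertion with $m=n$. If not, use it at horizon $p^8\Gamma^2$ and precision $p^4$, and apply Lemma 4.4. ∎

## 5 The uniform law of the iterated logarithm

**Lemma 5.1** *For all $n\ge1$, $0\le\varepsilon\le1/N$ and $x>0$,*

$$\mathbf P[W_n(\varepsilon)>x\sqrt n]\le C_N(\log T)^{4N}e^{-cx^2}.$$

**Proof:** We may assume $x\ge C_N$. Let $p_k=2^k\lceil x^2\rceil$, and let $K\ge0$ be the first index with $p_K\ge n$. For $k\le K$, let $\mathcal P_k$ be the partition of $\{\bar\theta:\theta\in\Theta_\varepsilon\}$ given by Proposition 4.5 at precision $p_k$. Let $\mathcal P_{K+1}$ be a partition into at most $p_{K+1}^B$ classes that are $(n,(p_{K+1}n)^3)$–matched.

Choose a representative in each class. Send $\bar\theta$ to its representative in $\mathcal P_{K+1}$, send that one to its representative in $\mathcal P_K$, and so on. Lemma 4.2 controls all the first links on a single event, and a union bound controls the others. So, outside an event of probability at most

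$$e^{-p_{K+1}}+\sum_{k\le K}p_{k+1}^B(\log T)^{4N}e^{-p_k},$$

every $\bar\theta$ is within $\delta_{n,p_0}$–distance $\sum_k1/p_k\le1$ of a representative of $\mathcal P_0$.

By (3), all these representatives have $|G_{(0,n]}|\le x\sqrt n/2$, except with probability $C_Np_0^B(\log T)^{4N}e^{-cx^2}$. Since $G$ is within $\log N$ of the largest entry of $F$, truncation at $-p_0\sqrt n$ has no effect on that entry. Hence $W_n(\varepsilon)\le x\sqrt n$. The powers of $x$ are absorbed by halving $c$ and enlarging $C_N$. ∎

**Lemma 5.2** *For large $n$,*

$$\mathbf P\Big[\max_{I\subset(0,n]}W_I(0)>C\sqrt{Nn\log\log n}\Big]\le C_N(\log n)^{-2}.$$

**Proof:** Apply Lemma 5.1 to $I=(0,n]$ and to each dyadic subinterval $I$, with $x^2=C(N\log\log n+\log(n/|I|))$. For large $C$, the probabilities sum to at most $C_N(\log n)^{-2}$. The thresholds $x\sqrt{|I|}$, summed over the dyadic lengths, are at most $C\sqrt{Nn\log\log n}$. Subadditivity now bounds every $G_I$ from above. For the bound from below use $G_{(s,t]}\ge G_{(0,n]}-G_{(0,s]}-G_{(t,n]}$. ∎

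## 6 Almost sure rate of uniform convergence

Choose $a>0$ and a unit vector $v$ with $\pm av\in\mathcal K$, and put $\xi_k=v\cdot Y_k$. Let $\#s$ be the number of sign changes of a sequence $s$. Define

$$Z_I(\Gamma)=\log\sum_{s\in\{-1,1\}^I}\exp\Big(a\sum_{k\in I}s_k\xi_k-\Gamma\,\#s\Big),\qquad z(\Gamma)=\inf_n\frac{\mathbf EZ_{(0,n]}(\Gamma)}n.$$

The function $Z_I$ is nonnegative, convex in $\xi$, and $a$–Lipschitz in each $\xi_k$. For adjacent intervals,

$$0\le Z_{I_1}+Z_{I_2}-Z_{I_1\cup I_2}\le\Gamma. \tag{10}$$

The lower bounds rest on the following lemma.

**Lemma 6.1** *Let $\zeta_j=n^{-1/2}\big(Z_{(0,n]}(2^j)-nz(2^j)\big)$. For every sufficiently large integer $J$ and all $n\ge16^J$,*

$$\mathbf P\Big[\max_{1\le j\le J}|\zeta_j|\le c\sqrt{\log J}\Big]\le J^{-2},\qquad\mathbf P\Big[\max_{1\le j\le J}\zeta_j\le c\sqrt{\log J}\Big]\le J^{-c}.$$

**Proof:** We use only a set of at least $\sqrt J/3$ indices in $[J/2,J]$, spaced at least $\sqrt J$ apart. For such an index $j$, write $\Gamma=2^j$ and $\mu_j=\lfloor n/4^j\rfloor\ge4^J$.

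*Step 1: an upper bound on the mean.* Let $|I|\le\Gamma^2$. Apply Lemma 3.2 to the one–state systems $(0,\pm av)$. It gives a variable $M\geq0$ with $\mathbf EM^3\le C$ such that $a\sum_Is_k\xi_k\le M\Gamma(\#s+1)^{2/3}$ for all $s$. At most $2\Gamma^{2k}$ sequences have $k$ sign changes, and $2\Gamma^2\le e^{\Gamma/4}$. Hence

$$Z_I(\Gamma/2)\le\log4+\Gamma\max_{k\ge0}\big(M(k+1)^{2/3}-k/4\big)\le C\Gamma(1+M^3).$$

Consequently

$$\mathbf EZ_I(\Gamma)\le\mathbf EZ_I(\Gamma/2)\le C\Gamma,\qquad\mathbf EZ_{(0,n]}(\Gamma/2)\le C\mu_j\Gamma. \tag{11}$$

*Step 2: one independent variable for each scale.* For $1\le b\le\mu_j$, let $\psi_{j,b}\in\mathbf R^n$ equal $1/\Gamma$ on the first half of the block $((b-1)4^j,b4^j]$, equal $-1/\Gamma$ on the second half, and vanish elsewhere. These Haar vectors are orthonormal as $j$ and $b$ vary.

Let $\gamma_j=(\gamma_{j,b})_b$ be the corresponding coefficients of the noise $(v\cdot V_k)_k$, and let $\rho_j=|\gamma_j|$. The radii $\rho_j$ are independent of each other. They are also independent of the $\sigma$–field $\mathcal G$ generated by $X$, the directions $\gamma_j/\rho_j$, and the rest of the noise.

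Let $f_j(x)$ be the value of $Z_{(0,n]}(2^j)$ when the vector of radii $\rho$ is replaced by $x$. This is a $\mathcal G$–measurable convex function whose partial derivatives are bounded by $a\sqrt n$. Write $x^{(j)}$ for $x$ with $x_j$ set to zero. We claim that

$$\mathbf E[f_j(\rho)-f_j(\rho^{(j)})]\ge c\mu_j\Gamma. \tag{12}$$

Restore the coefficients $\gamma_{j,b}$ one at a time. With the others fixed, let $f(y)$ and $Z_b(y)$ be the values of $Z$ on $(0,n]$ and on block $b$ when $\gamma_{j,b}=y$. The two sequences $s=\pm\Gamma\psi_{j,b}$ on that block show that $Z_b(y)+Z_b(-y)\ge2a\Gamma|y|-2\Gamma$. By (10) and convexity,

$$\tfrac12\big(f(y)+f(-y)\big)-f(0)\ge\big(a\Gamma|y|-3\Gamma-Z_b(0)\big)^+.$$

Now $Z_b(0)$ is independent of $\gamma_{j,b}$, and $\mathbf EZ_b(0)\le C\Gamma$ by Jensen's inequality and (11). So each coefficient raises the mean by at least $\Gamma\,\mathbf E(a|\gamma_{j,b}|-C)^+=c\Gamma$. This proves (12).

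*Step 3: the partial derivatives.* Let $\Lambda=\prod_j[\sqrt{\mu_j}-J,\sqrt{\mu_j}+J]$, and define $\tilde f_j$ like $f_j$, with $\Gamma/2$ in place of $\Gamma$. Let $\Omega$ be the event that $\rho\in\Lambda$ and that, for all $j$ and all $x\in\Lambda$,

$$f_j(x)-f_j(x^{(j)})\ge c\mu_j\Gamma,\qquad\tilde f_j(x)\le C\mu_j\Gamma .$$

For suitable constants, $\mathbf P[\Omega]\ge1-e^{-cJ^2}$. To see this, note that $\mu_j\Gamma\ge2^{J-1}\sqrt n$, whereas the left sides vary by at most $CJ^2\sqrt n$ over $\Lambda$. At $x=\rho$, use (11), (12) and Lemma 3.1(i). That lemma applies because removing one Haar level at most doubles the Lipschitz constant in each $V_k$. Finally, $\rho_j-\sqrt{\mu_j}$ has sub-Gaussian tails.

On $\Omega$, convexity gives a constant $c_1>0$ such that

$$\partial_jf_j(x)\ge\big(f_j(x)-f_j(x^{(j)})\big)/x_j\ge c_1\sqrt n,\qquad x\in\Lambda. \tag{13}$$

Let $\langle\cdot\rangle$ denote the average over $s$, with weights proportional to the terms of the sum defining $f_j(x)$. By Jensen's inequality, $\frac\Gamma2\langle\#s\rangle\le\tilde f_j-f_j\le C\mu_j\Gamma$. The product $s\cdot\psi_{i,b}$ vanishes unless $s$ changes sign inside the block, and its square is at most $4^i$. So the projection of $s$ on level $i$ has norm at most $2^i\sqrt{\#s}$. For $i<j$ it follows that

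$$|\partial_if_j(x)|\le a2^i\sqrt{\langle\#s\rangle}\le C2^{-\sqrt J}\sqrt n,\qquad x\in\Lambda. \tag{14}$$

*Step 4: revealing the radii.* Given $\mathcal G$, reveal the $\rho_j$ in decreasing order of $j$. Let $\zeta_j^0$ be the value of $\zeta_j$ when $\rho_i$ is replaced by $\sqrt{\mu_i}$ for all $i\le j$. It is known before $\rho_j$ is revealed. Put $t=\frac14\sqrt{\log J}$. On $\Omega$, for either choice of sign, (13) and (14) show that

$$\pm(\rho_j-\sqrt{\mu_j})\ge t\quad\text{implies}\quad\pm(\zeta_j-\zeta_j^0)\ge c_1t/2 .$$

By the Berry–Esseen theorem for $\rho_j^2$, each event on the left has probability at least $\mathbf P[\mathcal N(0,1)>2t]-C2^{-J}\ge J^{-1/4}$. At each step choose the sign of $\zeta_j^0$. The probability that the chosen event never occurs is at most $(1-J^{-1/4})^{\sqrt J/3}$. This proves the first inequality.

For the second, note that $\zeta_j^0\ge\zeta_j-a|\rho_j-\sqrt{\mu_j}|-1$ on $\Omega$, and that $\mathbf E\zeta_j\ge0$. Concentration gives $\mathbf P[\zeta_j^0<-c_1t/4]\le J^{-c}$. By Markov's inequality, with probability at least $1-2J^{-c}$, at least half of the indices have $\zeta_j^0\ge-c_1t/4$. The probability that this happens while none of these indices has $\rho_j-\sqrt{\mu_j}\ge t$ is at most $(1-J^{-1/4})^{\sqrt J/6}$. ∎

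We can now prove the main result.

**Theorem 6.2** *Under Assumptions A and K, there are constants $0<c<C<\infty$, independent of $N$, such that for every $N\ge2$, almost surely,*

$$c\sqrt N\le\liminf_{n\to\infty}\sqrt{\frac n{\log\log n}}\,D_n(0)\le\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,D_n(0)\le C\sqrt N .$$

**Proof:** Write $u_n=\sqrt{n\log\log n}$ and $W=W(0)$. By (2) it suffices to bound $W_n/u_n$. The upper bound follows from Lemma 5.2 along the powers of 2.

For $0<\tau<1$ let $t_k=\lceil(1+\tau)^k\rceil$. Lemma 5.2 and stationarity also give

$$\limsup_{k\to\infty}\ \max_{I\subset(t_{k-1},t_k]}W_I/u_{t_k}\le C\sqrt{N\tau}\qquad\text{a.s.} \tag{15}$$

*A lower bound for every $N\ge2$.* Divide $S$ into two nonempty groups, with means $av$ and $-av$. Let $\theta_\Gamma$ change group with probability $e^{-\Gamma}/(1+e^{-\Gamma})$ and choose the next state uniformly within its group. Then

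$$\big|G_I(\bar\theta_\Gamma)-\big(Z_I(\Gamma)-|I|z(\Gamma)\big)\big|\le\log2. \tag{16}$$

Apply the first inequality of Lemma 6.1 with $n=t_k$ and $J=\lfloor\log_{16}t_k\rfloor$. By Borel–Cantelli, for all large $k$ there is a $\Gamma\le t_k^{1/4}$ with $|Z_{(0,t_k]}(\Gamma)-t_kz(\Gamma)|\ge cu_{t_k}$. By (10), (15) and (16), this extends to all $n\in[t_{k-1},t_k]$, with $c-C\sqrt{N\tau}-o(1)$ in place of $c$. Letting $\tau\to0$, we get $\liminf W_n/u_n\ge c$.

*The factor $\sqrt N$.* Let $N\ge3$ and $K=\lfloor(N-1)/2\rfloor$. Form $K$ pairs of states, each pair with means $\pm av$. Make the remaining states absorbing, with mean $av$. Given $\Gamma_1,\dots,\Gamma_K\geq1$, let the transition probabilities within pair $l$ be

$$e^{-z(\Gamma_l)-1/n}\begin{pmatrix}1&e^{-\Gamma_l}\\e^{-\Gamma_l}&1\end{pmatrix}. \tag{17}$$

Jensen's inequality gives $z(\Gamma)\ge\log(1+e^{-\Gamma})$, so each row lacks a mass of at least $1/(2n)$. Divide this mass equally between the states of pair $l+1$. If $l=K$, send it to an absorbing state. This defines some $\theta\in\Theta_0$.

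Apart from the common term $-a^2/2$, each pair has exponent $-1/n$ and each absorbing state has exponent zero. A path visits these components in order. Summing over the times of passage and applying Lemma 3.2 to each component shows that $\theta$ has exponent $-a^2/2$.

Split $(0,n]$ into $K$ nearly equal intervals $I_l$, and keep only the paths that spend $I_l$ in pair $l$. Then

$$G_{(0,n]}(\bar\theta)\ge\sum_{l=1}^K\big(Z_{I_l}(\Gamma_l)-|I_l|z(\Gamma_l)\big)-C_N\log n .$$

The $\Gamma_l$ can be optimized separately. By the second inequality of Lemma 6.1, with probability tending to one, some $\theta$ of this form satisfies

$$G_{(0,n]}(\bar\theta)\ge cK\sqrt{(n/K)\log\log n}\ge c\sqrt N\,u_n. \tag{18}$$

Let $W_n^+=\sup_{\Theta_0}G_{(0,n]}(\bar\theta)\ge0$. By (18), $\mathbf EW_n^+\ge c\sqrt Nu_n$ for large $n$. Since $W_n^+$ is $L$–Lipschitz in each observation, Lemma 3.1(i) and Borel–Cantelli give $W_{t_k}^+\ge(c\sqrt N-C)u_{t_k}$ for all large $k$. For $t_{k-1}\le n\le t_k$, subadditivity gives $W_n^+\ge W_{t_k}^+-W_{(n,t_k]}$. Using (15) and letting $\tau\to0$, we get $\liminf W_n/u_n\ge c\sqrt N-C$.

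The larger of the two lower bounds is at least a constant multiple of $\sqrt N$. ∎

The same lemmas measure the effect of a lower bound on the transition probabilities.

**Theorem 6.3** *Under Assumptions A and K, for every $N\ge2$ there is a $T_N$ such that, whenever $T=3+\min\{n,\log(1/\varepsilon)\}\ge T_N$,*

$$c\sqrt{\frac{\log\log T}n}\le\mathbf ED_n(\varepsilon)\le C\sqrt{\frac{N\log\log T}n}.$$

*Moreover $\sqrt n\,D_n(\varepsilon)$ is bounded in mean for each fixed $\varepsilon>0$, whereas $\sqrt n\,D_n(\varepsilon_n)\to\infty$ in probability for every sequence $\varepsilon_n\to0$.*

**Proof:** For the upper bounds, integrate Lemma 5.1 and use (2). For the lower bounds take $J=\lfloor\log_{16}(T-3)\rfloor$, so that $n\ge16^J$. The transition probabilities of $\theta_\Gamma$ are at least $e^{-\Gamma}/(2N)$. So $\theta_{2^j}\in\Theta_\varepsilon$ for all $j\le J$ once $T$ is large. Apply (16), Lemma 6.1 and (2). ∎

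**Remark 6.4** Lemma 5.1 of [1] also covers the score, and for the score there is no uniform rate at all when $N\ge2$. Suppose that $\partial_h\ell_n$ converged uniformly over the positive matrices $Q$ and the interior means. By continuity, it would also converge uniformly in $h$ when $Q$ is the identity. But at that matrix $\ell=\mathbf E\log\phi(Y_1)-\min_i|h^i|^2/2$, which is not differentiable in $h$. So uniform convergence of the score fails almost surely.

## 7 Likelihood ratio asymptotics

Let $\Theta^1,\Theta^2$ be nonempty compact sets of parameters as in Section 2, each with at most $N$ states. They may be misspecified and nonidentifiable, and may contain reducible or periodic matrices. Put

$$\Delta_n=\max_{\Theta^1}\ell_n-\max_{\Theta^2}\ell_n,\qquad\Delta_{1,2}=\max_{\Theta^1}\ell-\max_{\Theta^2}\ell .$$

**Corollary 7.1** *Under Assumptions A and K, almost surely,*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,|\Delta_n-\Delta_{1,2}|\le C\sqrt N .$$

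*If $\Delta_{1,2}\ne0$, the sign of $\Delta_n$ is wrong with probability at most $C_N(\log(n+3))^{4N}\exp(-cn\Delta_{1,2}^2)$.*

**Proof:** The term $R_n$ in (1) cancels. So $n|\Delta_n-\Delta_{1,2}|$ is at most $C_N$ plus the sum of the variables $W_n(0)$ of the two models. Apply Lemmas 5.2 and 5.1. ∎

The almost sure part of Theorem 7.1 of [1] therefore holds, with a rate, without positivity or identifiability. Its central limit theorem does not extend to this generality.

**Example 7.2** Let $N\ge3$, and let $\theta_*$ have all its means equal to $av$. Take $\Theta^2=\{\theta_*\}$ and $\Theta^1=\{\theta\in\Theta_0:\ell(\theta)=\ell(\theta_*)\}$, which is compact because $\ell$ is continuous. Then $\Delta_{1,2}=0$, and $\Theta^1$ contains all the models (17). By (1), (3) and (18),

$$\sqrt n\,\Delta_n\ge c\sqrt{N\log\log n}$$

with probability tending to one. So $\sqrt n(\Delta_n-\Delta_{1,2})$ is not tight, and the almost sure bound of Corollary 7.1 has the right order in both $n$ and $N$.

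## 8 Conclusions

For Gaussian HMM's under Assumptions A and K, the log–likelihood converges uniformly over all transition matrices at the exact almost sure rate $\sqrt{N\log\log n/n}$, for every $N\ge2$. The constant grows like the square root of the number of states, although the number of parameters is of order $N^2$. The uniform rate $n^{-1/2}$ in probability is lost as soon as the lower bound on the transition probabilities tends to zero, however slowly.

These results concern the likelihood function and its maxima. They give no rate for the parameter estimate without further identifiability conditions. We have not determined the exact constants in Theorem 6.2, nor treated other observation densities.
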